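# Testing Quadratic Growth in Eigenvalue and Semidefinite Complementarity Problems: Arcs of Order \(2^{\Theta(m^2)}\) Suffice and Are Needed in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order optimality conditions for problems built from \(C^2\) functions, a polyhedral constraint set, and either an eigenvalue or a second-order directionally differentiable symmetric matrix-valued function. Examples are the minimization of an interior eigenvalue and programs with semidefinite complementarity constraints. Let \(m\) be the multiplicity of the eigenvalue, or the number of eigenvalues at kinks of the underlying scalar function. First, under a local error bound, we obtain a no-gap condition by testing the arcs \(\bar x+s^qh+\cdots+s^{2q}w_q\) with \(q\le 2^{O(m^2)}\). This bound is independent of the numbers of variables and constraints. Second, we show that it is optimal up to the constant in the exponent, even for affine data. Finally, we show that parabolas (\(q=1\)) suffice for unconstrained eigenvalue minimization when \(m\le3\), and for complementarity constraints with an error bound when \(m\le1\). They can fail for \(m=4\) and \(m=2\), respectively.

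**Key words.** symmetric matrix-valued function; directional derivative; eigenvalue optimization; semidefinite complementarity constraint; no-gap second-order condition.

## 1 Introduction

A function \(f:\mathbb R\to\mathbb R\) acts on a symmetric matrix \(X=P\,\mathrm{diag}(\lambda(X))P^T\) by
\[
F(X)=P\,\mathrm{diag}[f(\lambda_1(X)),\dots,f(\lambda_n(X))]P^T .
\]
The choice \(f(z)=\max\{z,0\}\) gives the projection \(\Pi\) onto the SDP cone.

Torki [8] computed the parabolic second-order directional derivative of every eigenvalue. Zhang, Zhang and Xiao [9] did the same for \(F\), and recovered from their formula the second-order tangent set of the SDP cone.

For the SDP cone itself, parabolic information is enough. The cone is second-order regular in the sense of Bonnans, Cominetti and Shapiro [2]. Under Robinson's constraint qualification, parabolas therefore give necessary and sufficient conditions with no gap between them.

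The derivatives were later applied to nonconvex sets. Chen, Ye, Zhang and Zhou [3] obtained necessary conditions for second-order cone complementarity constraints. Liu and Pan [5] described the second-order tangent set of the semidefinite complementarity set. They derived necessary conditions and sufficient conditions, and closed the gap under an additional assumption.

In general, parabolas do not decide optimality. The function
\[
\theta(x,y)=\lambda_2\left(\begin{bmatrix}x&y\\y&x^2\end{bmatrix}\oplus\begin{bmatrix}-x&y\\y&-3x^2\end{bmatrix}\right)\tag{1.1}
\]
grows at least quadratically along every parabola that leaves the origin with nonzero velocity. It is nevertheless negative along the cusp \((s^2,\sqrt2s^3)\) for small \(s>0\). The purpose of this paper is to determine how far beyond parabolas one has to go.

We consider the problem
\[
\min\ \theta(x):=\varphi(x,\Gamma(Z(x)))\quad\text{s.t.}\quad c(x):=g(x,\Gamma(Z(x)))\in C\tag{P}
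\]
at a feasible point \(\bar x\). The maps \(Z:\mathbb R^N\to\mathcal S^n\), \(\varphi\) and \(g\) are \(C^2\), and \(C\) is a convex polyhedron. The map \(\Gamma\) and the *multiplicity* \(m\) are of one of two kinds.

- \(\Gamma=\lambda_i\), and \(m\) is the multiplicity of \(\lambda_i(Z(\bar x))\).
- \(\Gamma=F\), where \(f\) is second-order directionally differentiable at the eigenvalues of \(Z(\bar x)\). Here \(m\) counts, with multiplicity, the eigenvalues at which \(f\) is not differentiable.

The complementarity constraint \(G(x)\succeq0\), \(H(x)\preceq0\), \(\langle G(x),H(x)\rangle=0\) is included in the form \(G-\Pi(G+H)=0\). For it, \(m=\dim\ker(G(\bar x)+H(\bar x))\).

Let \(\mathcal F\) be the feasible set and put
\[
\gamma=\liminf_{x\to\bar x,\ x\in\mathcal F\setminus\{\bar x\}}\frac{\theta(x)-\theta(\bar x)}{\|x-\bar x\|^2}.
\]
Quadratic growth means \(\gamma>0\). A *\(q\)-arc*, or arc of order \(q\), is a curve
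\[
x(s)=\bar x+s^qh+s^{q+1}w_1+\cdots+s^{2q}w_q,\qquad \|h\|=1,\ s\ge0 .
\]
It is *admissible* if \(\mathrm{dist}(c(x(s)),C)=o(s^{2q})\). Its *value* is \(\lim_{s\downarrow0}[\theta(x(s))-\theta(\bar x)]/s^{2q}\). Both are determined by directional derivatives of order at most \(2q\). Let \(\gamma_q\) be the infimum of the values of admissible \(q\)-arcs. The formulas of [8, 9] evaluate the case \(q=1\).

Our only constraint qualification is metric subregularity, that is, the error bound
\[
\mathrm{dist}(x,\mathcal F)=O\big(\mathrm{dist}(c(x),C)\big)\quad\text{as }x\to\bar x.\tag{EB}
\]
Let \(q^*(m)\) be the least \(Q\) such that \(\gamma=\min_{q\le Q}\gamma_q\) for every problem (P) that satisfies (EB) and has multiplicity at most \(m\). Our main result is that, for an absolute constant \(K\),
\[
2^{\lfloor (m+1)/4\rfloor^2}\le q^*(m)\le2^{Km^2}.\tag{1.2}
\]
The lower bound applies to every test that sees only the admissible arcs of lower order and their values. We construct two problems with affine data that agree on all such arcs. One has quadratic growth at \(\bar x\), and the other has no local minimum there.

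Section 2 gives second-order expansions that are uniform in the direction. Sections 3 and 4 prove the upper and lower bounds in (1.2). Section 5 finds the multiplicities for which parabolas suffice.

We close this section with notation. The eigenvalues of \(X\in\mathcal S^n\) are \(\lambda_1(X)\ge\cdots\ge\lambda_n(X)\), singular values are \(\sigma_1\ge\sigma_2\ge\cdots\), and \(X^\dagger\) is the Moore–Penrose inverse. The norm \(\|\cdot\|\) is Euclidean or Frobenius, and \(\|\cdot\|_2\) is the spectral norm. For each distinct eigenvalue \(\mu_k\) of \(X=Z(\bar x)\), the columns of \(P_k\) form an orthonormal basis of its eigenspace. We put
\[
X_k=X-\mu_kI,\qquad V_k(D)=P_k^T(D-DX_k^\dagger D)P_k .
\]

## 2 Uniform second order expansions

A parabolic derivative fixes the first-order direction. We need expansions in which this direction may converge at any speed.

**Lemma 2.1** *For \(D\in\mathcal S^n\) near \(0\), the invariant subspace of \(X+D\) belonging to the eigenvalues near \(\mu_k\) has an orthonormal basis \(U_k(D)\), analytic in \(D\), such that*
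\[
U_k=P_k-X_k^\dagger DP_k+O(\|D\|^2),\qquad B_k:=U_k^T(X_k+D)U_k=V_k(D)+O(\|D\|^3).
\]

**Proof.** The spectral projector \(\mathcal P(D)\) onto this subspace is analytic, and
\[
\mathcal P(D)=P_kP_k^T-X_k^\dagger DP_kP_k^T-P_kP_k^TDX_k^\dagger+O(\|D\|^2);
\]
see [4, Chapter II]. Put \(U_k=\mathcal PP_k(P_k^T\mathcal PP_k)^{-1/2}\). The first formula follows from \(P_k^T\mathcal PP_k=I+O(\|D\|^2)\). Write \(U_k=P_k+E\). Since \(X_kP_k=0\),
\[
B_k=P_k^TDP_k+E^TX_kE+E^TDP_k+P_k^TDE+O(\|D\|^3).
\]
Substituting \(E=-X_k^\dagger DP_k+O(\|D\|^2)\) gives the second formula. \(\square\)

If \(\lambda_i(X)\) is the \(l\)-th of the eigenvalues equal to \(\mu_k\), we recover the known expansion (see [8])
\[
\lambda_i(X+D)=\mu_k+\lambda_l(V_k(D))+O(\|D\|^3).\tag{2.1}
\]

Second-order directional differentiability of \(f\), used in the directions \(\pm1\), gives
\[
f(\mu_k+z)=f(\mu_k)+a_kz+b_kz_++c_k^+z_+^2+c_k^-(-z)_+^2+o(z^2),\tag{2.2}
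\]
where \(z_+=\max\{z,0\}\). Here \(b_k\ne0\) exactly when \(f\) is not differentiable at \(\mu_k\).

**Proposition 2.1** *There are a linear map \(L_0\) and a continuous map \(R_0\), positively homogeneous of degree two, such that*
\[
F(X+D)=F(X)+L_0D+\sum_kb_kP_k\Pi(V_k(D))P_k^T+R_0(D)+o(\|D\|^2).\tag{2.3}
\]

**Proof.** Insert (2.2) into \(F(X+D)=\sum_kU_kf(\mu_kI+B_k)U_k^T\). The remainder is \(o(\|D\|^2)\), because \(B_k=O(\|D\|)\). The terms with \(f(\mu_k)\) and \(a_k\) are analytic in \(D\).

Put \(D_k=P_k^TDP_k\) and \(T_k=X_k^\dagger DP_k\Pi(D_k)P_k^T\). Since \(\Pi\) is nonexpansive, Lemma 2.1 gives
\[
\begin{aligned}
U_k\Pi(B_k)U_k^T&=P_k\Pi(V_k(D))P_k^T-T_k-T_k^T+O(\|D\|^3),\\
U_k\Pi(\pm B_k)^2U_k^T&=P_k\Pi(\pm D_k)^2P_k^T+O(\|D\|^3).
\end{aligned}
\]
Collecting the homogeneous terms of degree two into \(R_0\) proves (2.3). \(\square\)

Define
\[
\Theta(Y)=(\Pi(Y),\lambda(Y))\quad(Y\in\mathcal S^m),\qquad \Psi(x)=(\theta(x)-\theta(\bar x),\,c(x)-c(\bar x)).
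\]
The map \(\Theta\) is Lipschitz continuous and positively homogeneous.

**Proposition 2.2** *There are linear maps \(L,M,B\), a quadratic map \(V:\mathbb R^N\to\mathcal S^m\) and a continuous map \(R\) such that, for each \(h\),*
\[
\Psi(\bar x+t(h+u))=t\,\Psi_h(t,u)+o(t^2)\quad\text{as }t\downarrow0,\ u\to0,\tag{2.4}
\]
*where*
\[
\Psi_h(t,u)=L(h+u)+M\Theta\big(B(h+u)+tV(h)\big)+tR(h).
\]

**Proof.** Insert \(D=Z'(\bar x)d+\frac12Z''(\bar x)(d,d)+o(\|d\|^2)\) into (2.1) or (2.3). In the second case, assemble the blocks with \(b_k\neq0\) into one block diagonal matrix of order \(m\), on which \(\Pi\) acts blockwise.

In both cases, the increment of \(\Gamma\) is a continuous, positively homogeneous function of \(d\) plus \(O(\|d\|^2)\). Taylor's formula for \((\varphi,g)\) therefore yields
\[
\Psi(\bar x+d)=Ld+M\Theta(Bd+V(d))+R(d)+o(\|d\|^2),
\]
with \(R\) continuous and positively homogeneous of degree two. Take \(d=t(h+u)\). Replacing \(V(h+u)\) and \(R(h+u)\) by \(V(h)\) and \(R(h)\) costs \(o(t^2)\). \(\square\)

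**Remark 2.1** Along a \(q\)-arc, \(t=s^q\) and \(u=sw_1+\cdots+s^qw_q\). By Rellich's theorem [4, Section II.6], \(\Theta\) of a polynomial matrix curve is a convergent power series for small \(s\ge0\). Hence \(\Psi(x(s))\) has a Taylor expansion to order \(2q\). Up to factorials, its coefficients are the directional derivatives along the arc. In particular, the value exists in \([-\infty,+\infty]\).

## 3 A no-gap optimality condition

We use the quantitative curve selection lemma of Basu and Roy [1], specialized to degree two.

*There is an absolute constant \(K_0\) with the following property. Let \(S\subset\mathbb R^k\) be described by finitely many polynomial equations and inequalities of degree at most two, and let \(a\in\mathrm{cl}\,S\). Then some continuous semialgebraic path starts at \(a\), lies in \(S\) at positive times, and has an image whose Zariski closure has degree at most \(2^{K_0k}\).*

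The bound does not depend on the number of polynomials.

**Lemma 3.1** *In this situation, suppose that a coordinate \(t\) is positive on \(S\) and zero at \(a\). Then there are \(q\le2^{K_0k}\) and an analytic curve \(a(s)\) such that \(a(0)=a\), \(t(s)=s^q\), and \(a(s)\in S\) for small \(s>0\).*

**Proof.** Near its start, the path can be parametrized by \(t\). Its coordinates are then convergent Puiseux series in \(t\). Let \(q\) be their least common denominator and put \(s=t^{1/q}\).

For generic small \(t_0\), the \(q\) complex roots of \(s^q=t_0\) give distinct points, by minimality of \(q\). These points lie in the finite intersection of the Zariski closure with the hyperplane \(t=t_0\). Hence \(q\) is at most the degree. \(\square\)

**Theorem 3.1** *There is an absolute constant \(K\) such that the following statements hold for (P).*

*(i) For every real \(\beta\ge\gamma\), some admissible \(q\)-arc with \(q\le2^{Km^2}\) has value at most \(\beta\). If \(m\le1\), one can take \(q=1\).*

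*(ii) Under (EB), \(\gamma\le\gamma_q\) for every \(q\), and hence*
\[
\gamma=\min\{\gamma_q:\ q\le2^{Km^2}\}.
\]

*Consequently, under (EB), all admissible arcs at a local minimizer have nonnegative value. Quadratic growth then holds if and only if all admissible arcs of order at most \(2^{Km^2}\) have positive value.*

**Proof.** (i) Choose feasible points \(x_\nu=\bar x+t_\nu(h+u_\nu)\) with \(t_\nu=\|x_\nu-\bar x\|\downarrow0\), \(\|h\|=1\), \(u_\nu\to0\) and
\[
\theta(x_\nu)-\theta(\bar x)\le\beta t_\nu^2+o(t_\nu^2).
\]
Near zero, \(C-c(\bar x)\) coincides with the polyhedral tangent cone \(T_C(c(\bar x))\). Put \(\mathcal K=\mathbb R_-\times T_C(c(\bar x))\) and \(e=(1,0)\). By (2.4), there are \(\delta_\nu\to0\) such that
\[
\|u_\nu\|_\infty\le\delta_\nu,\qquad \mathrm{dist}_\infty\big(\Psi_h(t_\nu,u_\nu)-\beta t_\nu e,\mathcal K\big)\le t_\nu\delta_\nu.\tag{3.1}
\]
It suffices to find an analytic \(u(s)\) with \(u(0)=0\) and
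\[
\mathrm{dist}_\infty\big(\Psi_h(s^q,u(s))-\beta s^qe,\mathcal K\big)=o(s^q).\tag{3.2}
\]
Indeed, \(\Psi_h\) is Lipschitz, so (3.2) survives truncation of \(u\) at degree \(q\). By (2.4), the resulting arc \(\bar x+s^q(h+u(s))\) is admissible and has value at most \(\beta\).

Suppose first that \(m\le1\). Then \(\Theta\) is piecewise linear, so
\[
\{(t,\xi,u):\ \mathrm{dist}_\infty(\Psi_h(t,u)-\beta te,\mathcal K)\le\xi\}
\]
is a finite union of closed convex polyhedra. One of them contains infinitely many of the points \((t_\nu,t_\nu\delta_\nu,u_\nu)\), and hence the origin. The cone it generates is polyhedral. Its projection onto the \((t,\xi)\)-plane is closed and contains the corresponding points \((1,\delta_\nu)\), hence also \((1,0)\). So the polyhedron contains \((s,0,sw)\) for some \(w\) and all small \(s>0\). This is (3.2) with \(q=1\).

Now let \(m\ge2\). We eliminate \(u\) before selecting a curve. Write \(\zeta=(t,\delta,\xi,Y,W,y)\), where \(Y,W\in\mathcal S^m\) and \(y\in\mathbb R^m\). The conditions
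\[
Y=B(h+u)+tV(h),\qquad\|u\|_\infty\le\delta,
\]
\[
\mathrm{dist}_\infty\big(L(h+u)+M(W,y)+tR(h)-\beta te,\mathcal K\big)\le\xi
\]
define a polyhedron \(\mathcal Q\) in the variables \((\zeta,u)\). Its projection \(\mathcal Q'\) onto \(\zeta\) is also a polyhedron.

Let \(S\) consist of the triples \((\zeta,U,v)\), with \(U\in\mathbb R^{m\times m}\) and \(v\in\mathbb R^m\), such that
\[
\zeta\in\mathcal Q',\quad t>0,\quad \xi=t\delta,\quad U^TU=I,\quad YU=U\,\mathrm{diag}(y),\quad WU=U\,\mathrm{diag}(v),
\]
\[
y_1\ge\cdots\ge y_m,\quad v\ge0,\quad v\ge y,\quad v^T(v-y)=0 .
\]
The conditions on \(U\), \(y\) and \(v\) express that \((W,y)=\Theta(Y)\). The set \(S\) is described by polynomials of degree at most two in \(2m^2+3m+3\le8m^2\) variables.

By (3.1) and compactness of the orthogonal group, \(\mathrm{cl}\,S\) contains a point with \(t=\delta=0\). Lemma 3.1 gives an analytic curve from that point into \(S\), with \(t=s^q\) and \(q\le2^{8K_0m^2}\).

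It remains to recover \(u\). The fibre of \(\mathcal Q\) over \(\zeta(s)\) is a nonempty polytope. Its constraint matrix is fixed, and its right-hand side is affine in \(\zeta(s)\). Thus each vertex is given by one of finitely many affine functions of \(\zeta(s)\).

One of these functions, say \(u(s)\), lies in the fibre along a sequence \(s\downarrow0\). Since all slacks are analytic, it does so for all small \(s>0\). Now \(\|u(s)\|_\infty\le\delta(s)\to0\) and \(\xi(s)=s^q\delta(s)\), which gives (3.2).

(ii) Let \(x(s)\) be an admissible \(q\)-arc. By (EB), there are feasible points \(x'(s)=x(s)+o(s^{2q})\). Formula (2.4) gives \(\theta(x'(s))=\theta(x(s))+o(s^{2q})\). Since \(\|x'(s)-\bar x\|/s^q\to1\), the value of the arc is at least \(\gamma\).

The remaining assertions follow from (i) and (ii), taking \(\beta=0\) when \(\gamma\le0\). \(\square\)

## 4 A lower bound for the order

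A chain of squarings produces exponentially large orders of contact, as in Sturm's example for linear matrix inequalities [7]. Spending one diagonal block on each squaring would give only \(2^{O(m)}\). We instead place \(r^2\) squarings in one product of matrices of size \(O(r)\).

The layout follows the idea of Strassen's degeneration of matrix multiplication to independent products [6]. Here the cross terms are controlled by the order in which the squarings are chained.

Fix \(r\ge1\) and put \(p=2r-1\). Number the pairs \((a,b)\in\{1,\dots,r\}^2\) by
\[
j(a,b)=ar+1-b\in\{1,\dots,r^2\}.
\]
For \(u\in\mathbb R^{r^2+1}\), write \(u_*=u_{r^2+1}\) and \(u_{a,b}=u_{j(a,b)}\), with \(u_{a,b}=0\) for pairs outside the square. Define matrices of sizes \(r\times p\), \(p\times r\) and \(r\times r\) by
\[
A_1(u)_{ak}=u_{a,k+1-a},\qquad A_2(u)_{kb}=u_{k+1-b,b},\qquad A_3(u)_{ab}=u_{j(a,b)+1}.
\]
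Put \(S(u)=A_3(u)-A_1(u)A_2(u)\).

**Lemma 4.1** *There are \(\rho\in(0,1/4]\), \(\kappa\ge1\) and a curve \(\bar u(v)\), analytic near \([-2\rho,2\rho]\), such that \(\bar u(0)=0\), \(\bar u_1(v)=v\), \(S(\bar u(v))=0\) and*
\[
\|u-\bar u(u_1)\|\le\kappa\|S(u)\|_2\quad\text{for }\|u\|\le2\rho.\tag{4.1}
\]
*The function \(\omega(v):=\bar u_*(v)\) equals \(v^{2^{r^2}}(1+O(v))\) and is positive for \(0<|v|\le2\rho\).*

**Proof.** We have
\[
(A_1A_2)_{ab}=\sum_d u_{a,b+d}\,u_{a+d,b}.
\]
The term \(d=0\) is \(u_{a,b}^2\). In a nonzero term with \(d>0\), the second factor has index greater than \(j(a,b)\). If \(d<0\), the first factor does. So the entry of \(S\) numbered \(j\) is
\[
S_j(u)=u_{j+1}-u_j^2-\pi_j(u),
\]
where \(\pi_j\) is a sum of products \(u_ku_{k'}\) with \(k>j\).

The map \(u\mapsto(u_1,S_1(u),\dots,S_{r^2}(u))\) has identity Jacobian at \(0\). Its local analytic inverse, evaluated at \((v,0)\), defines \(\bar u(v)\). Lipschitz continuity of the inverse gives (4.1).

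Let \(n_j\) be the least order of vanishing of the \(\bar u_k\) with \(k\ge j\). Then \(n_1=1\). The equations \(S_k(\bar u)=0\) for \(k\ge j\) give
\[
n_{j+1}\ge\min\{2n_j,\ n_{j+1}+1\},
\]
so \(n_{j+1}\ge2n_j\ge2^j\). Hence \(\pi_j(\bar u)\) vanishes to order at least \(2^j+1\). Induction now yields \(\bar u_{j+1}=v^{2^j}(1+O(v))\). Positivity follows after decreasing \(\rho\). \(\square\)

Decrease \(\rho\) so that \(A_1(u)\), \(A_2(u)\) and \(S(u)\) have spectral norm at most \(1\) for \(\|u\|\le2\rho\). For \((t,y)\in\mathbb R\times\mathbb R^{r^2+1}\), define a cone and a horn inside it:
\[
\mathcal R=\{t>0,\ \|y\|\le2\rho t\},\qquad \mathcal H=\{(t,y)\in\mathcal R:\ |\omega(y_1/t)-t|\le t/2\}.
\]

**Lemma 4.2** *(i) Let \(t(s)\) and \(y(s)\) be polynomials up to errors \(o(s^{2q})\). Assume \(y(s)=O(s^q)\) and \(t(s)/s^q\to t_0\in(0,\infty)\). If \((t(s),y(s))\in\mathcal H\) along a sequence \(s\downarrow0\), then \(2^{r^2}\) divides \(q\).*

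*(ii) Let \(K_1\ge1\) and \(\eta=1/(2(2\kappa+3)K_1)\). Suppose that \((t,y)\in\mathcal R\) and*
\[
t\|S(y/t)\|_2\le K_1\tau,\qquad|t^2-y_*|\le K_1\tau.\tag{4.2}
\]
*Then \(\max\{\tau,\eta y_*\}\ge\eta t^2/2\). If also \((t,y)\notin\mathcal H\), then \(\tau\ge2\eta\max\{t^2,y_*\}\).*

**Proof.** (i) We have \(y_1/t=v(s)+o(s^q)\), where \(v\) is analytic and \(|v(0)|\le2\rho\). Membership in \(\mathcal H\) forces the analytic function \(\omega(v(s))\) to vanish to order exactly \(q\). By Lemma 4.1, \(v(0)=0\), and \(q\) is \(2^{r^2}\) times the order of \(v\).

(ii) The first claim follows from \(t^2\le y_*+K_1\tau\) and \(K_1\le1/\eta\). By (4.1) and (4.2),
\[
t\,|t-\omega(y_1/t)|\le(1+\kappa)K_1\tau .
\]
Outside \(\mathcal H\) this gives \(t^2\le2(1+\kappa)K_1\tau\). Then \(y_*\le t^2+K_1\tau\le(2\kappa+3)K_1\tau\). \(\square\)

**Theorem 4.1** *For every \(r\ge1\), there are affine maps \(Z_\pm:\mathbb R^{r^2+2}\to\mathcal S^{24r+2}\), differing in one diagonal entry, such that \(\lambda_{14r}(Z_\pm(0))=0\) has multiplicity \(m=12r+1\) and the functions \(\theta_\pm=\lambda_{14r}\circ Z_\pm\) have the following properties.*

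*(a) \(\theta_+\) has quadratic growth at \(0\), while \(0\) is not a local minimizer of \(\theta_-\).*

*(b) If \(2^{r^2}\) does not divide \(q\), then \(\theta_+(x(s))=\theta_-(x(s))\) for every \(q\)-arc and all small \(s>0\).*

**Proof.** The \(3r\times3r\) matrices of rank at most \(p\) form an algebraic cone of codimension \((r+1)^2\ge r^2+1\). A generic subspace of dimension \(r^2+1\) meets this cone only at \(0\). After scaling, we obtain a linear map \(J:\mathbb R^{r^2+1}\to\mathbb R^{3r\times3r}\) with \(\sigma_{p+1}(J(y))\ge\|y\|\).

For a square matrix \(A\), put \(\widehat A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}\). Its eigenvalues are \(\pm\sigma_j(A)\). For \(x=(t,y)\), define
\[
A(x)=\begin{bmatrix}tI_p&A_2(y)\\A_1(y)&A_3(y)\end{bmatrix},
\]
\[
\mathcal B(x)=\widehat{A(x)}\oplus\big(\widehat{J(y)}-\rho tI\big)\oplus[t^2-y_*]\oplus[y_*-t^2]\in\mathcal S^{12r},
\]
and \(\tau=\lambda_{p+1}(\mathcal B(x))\). Throughout, \(x\) is small.

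The second block gives \(\tau\ge\|y\|-\rho t\). Hence
\[
\tau\ge\max\{\|y\|/2,\ \rho|t|\}\quad\text{outside }\mathcal R.\tag{4.3}
\]
On \(\mathcal R\) we have \(\lambda_p(\mathcal B)\ge\sigma_p(A)\ge t\). The two scalar blocks then give \(\tau\ge\min\{t,|t^2-y_*|\}=|t^2-y_*|\). With \(u=y/t\),
\[
A(x)=t\begin{bmatrix}I&0\\A_1(u)&I\end{bmatrix}\begin{bmatrix}I&0\\0&S(u)\end{bmatrix}\begin{bmatrix}I&A_2(u)\\0&I\end{bmatrix}.
\]
The inverses of the outer factors have spectral norm at most \(2\). Therefore \(\tau\ge\sigma_{p+1}(A)\ge t\|S(u)\|_2/4\). Thus (4.2) holds with \(K_1=4\). Take the corresponding \(\eta\le1/10\), and put \(\varepsilon=\eta/4\), \(\eta_+=\eta\) and \(\eta_-=0\).

Write \(\mathcal B(x)-\varepsilon t^2I=\mathcal B_1(x)+t^2\Delta\), where \(\mathcal B_1\) is linear and
\[
\Delta=\mathrm{diag}(-\varepsilon,\dots,-\varepsilon,1-\varepsilon,-1-\varepsilon).
\]
Define
\[
\widetilde Z(x)=\begin{bmatrix}\mathcal B_1(x)&tI\\tI&-\Delta^{-1}\end{bmatrix},\qquad Z_\pm(x)=\widetilde Z(x)\oplus\begin{bmatrix}\eta_\pm y_*&t\\t&1/\varepsilon\end{bmatrix}.
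\]
The matrix \(\widetilde Z(0)\) has \(12r-1\) positive eigenvalues and \(12r\) zero eigenvalues. By (2.1),
\[
\begin{aligned}
\alpha&:=\lambda_{14r-1}(\widetilde Z)=\tau-\varepsilon t^2+O(\|x\|^3),\\
\alpha'&:=\lambda_{14r-2}(\widetilde Z)=\lambda_p(\mathcal B)-\varepsilon t^2+O(\|x\|^3).
\end{aligned}
\]
The last block of \(Z_\pm\) has one eigenvalue near \(1/\varepsilon\). Its other eigenvalue is \(e_\pm=\eta_\pm y_*-\varepsilon t^2+O(\|x\|^3)\). Consequently,
\[
\theta_\pm=\max\{\alpha,\min\{e_\pm,\alpha'\}\}.\tag{4.4}
\]

(a) Outside \(\mathcal R\), \(\theta_+\) grows linearly by (4.3). On \(\mathcal R\) we have \(\eta y_*\le t\le\lambda_p(\mathcal B)\), so Lemma 4.2(ii) gives
\[
\theta_+=\max\{\tau,\eta y_*\}-\varepsilon t^2+O(t^3)\ge\varepsilon t^2+O(t^3).
\]
This proves quadratic growth.

Now take \(t=\omega(v)\) and \(y=t\bar u(v)\) with \(v\downarrow0\). Then \(A(x)\) has rank \(p\), the second block of \(\mathcal B\) is negative definite, and the scalar blocks vanish. Hence \(\tau=0\) and \(\theta_-=-\varepsilon t^2+O(t^3)<0\).

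(b) Outside \(\mathcal H\), (4.3) and Lemma 4.2(ii) give \(\eta_\pm y_*\le\tau/2\) and \(\tau\ge\eta\|x\|^2\). Thus \(e_\pm\le\alpha\), and (4.4) gives \(\theta_+=\theta_-\) there.

Suppose that a \(q\)-arc meets \(\mathcal H\) along a sequence \(s\downarrow0\). Since \(\|y\|\le2\rho t\) on \(\mathcal H\), the \(t\)-component of \(h\) is positive. Lemma 4.2(i) then shows that \(2^{r^2}\) divides \(q\). \(\square\)

**Theorem 4.2** *For every \(r\ge1\), there are two programs with affine data and a semidefinite complementarity constraint of order \(4r+1\), with \(m=4r-1\) at \(\bar x=0\), that have the following properties. They have the same objective, differ by one linear inequality, and satisfy (EB). One has quadratic growth at \(0\), while \(0\) is not a local minimizer of the other. They have the same admissible \(q\)-arcs whenever \(2^{r^2}\) does not divide \(q\).*

**Proof.** The variable \(x\) consists of scalars \(t,\tau,z,a,b\), a vector \(y\in\mathbb R^{r^2+1}\), and matrices \(X,Y\in\mathcal S^m\) partitioned into blocks of orders \(p\) and \(2r\). Impose complementarity on
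\[
G=\begin{bmatrix}1&t\\t&z\end{bmatrix}\oplus X,\qquad H=\begin{bmatrix}a&b\\b&-1\end{bmatrix}\oplus Y .
\]
For the first blocks, this means \((z,a,b)=(t^2,-t^2,t)\).

Put \(W(y)=[A_1(y)^T\ \ A_2(y)]\), and let \(X_{22}^\sharp\) be the upper right \(r\times r\) block of \(X_{22}\). Require that every entry of
\[
X_{11}-tI,\quad X_{12}-W(y),\quad X_{22}^\sharp-A_3(y),\quad Y_{22}+tI,\quad z-y_*
\]
have absolute value at most \(\tau\). Require also
\[
\|y\|_1\le\rho t+\tau,\qquad \mathrm{tr}X-\mathrm{tr}Y\le2mt+\tau .
\]
These are the constraints of \((\mathrm P_-)\). Problem \((\mathrm P_+)\) has the additional constraint \(\eta y_*\le\tau\). Both minimize \(\tau-\varepsilon z\), where \(\varepsilon=\eta/4\) and \(\eta\le1/10\) is fixed below.

To verify (EB), let a small \(x\) have residual \(\delta\). The pair \((G,H)\) is within \(O(\delta)\) of the block diagonal complementary pair \((\Pi(G+H),\,G+H-\Pi(G+H))\). In particular \(GH=O(\delta)\), which gives \((z,a,b)=(t^2,-t^2,t)+O(\delta)\). Correct these three variables and \((X,Y)\), and then increase \(\tau\) by \(O(\delta)\). The resulting point is feasible.

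Small feasible points of \((\mathrm P_-)\) fall into two cases.

*Case 1: \(\tau\ge\rho t\).* The constraints give \(|t|\le\tau/\rho\), \(\|y\|\le2\tau\) and \(\|x\|=O(\tau)\). So the additional constraint holds, and the objective grows linearly.

*Case 2: \(\tau<\rho t\).* Now \((t,y)\in\mathcal R\) and \(\|x\|=O(t)\). The second block column of \(XY=0\) gives
\[
tY_{12}-tW(y)=O(t\tau),\qquad W(y)^TY_{12}-tX_{22}=O(t\tau).
\]
Hence \(tX_{22}=W(y)^TW(y)+O(t\tau)\). The upper right block of this relation reads \(t^2S(y/t)=O(t\tau)\). Also \(|t^2-y_*|\le\tau\). Thus (4.2) holds with some \(K_1\ge1\) depending only on \(r\). We take \(\eta\) from Lemma 4.2(ii) for this \(K_1\).

For feasible points of \((\mathrm P_+)\) in Case 2, that lemma gives \(\tau\ge\eta t^2/2\). The objective is then at least \(\varepsilon t^2\), so \((\mathrm P_+)\) has quadratic growth.

For \((\mathrm P_-)\), take \(t=\omega(v)\), \(y=t\bar u(v)\), \(\tau=0\), \((z,a,b)=(t^2,-t^2,t)\) and, with \(\bar W=W(\bar u(v))\),
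\[
X=t\begin{bmatrix}I\\\bar W^T\end{bmatrix}\begin{bmatrix}I&\bar W\end{bmatrix},\qquad Y=-t\begin{bmatrix}\bar W\\-I\end{bmatrix}\begin{bmatrix}\bar W^T&-I\end{bmatrix}.
\]
These points are feasible for small \(v>0\), and the objective equals \(-\varepsilon t^2\).

Finally, every arc admissible for \((\mathrm P_+)\) is admissible for \((\mathrm P_-)\). Conversely, let a \(q\)-arc be admissible for \((\mathrm P_-)\), where \(2^{r^2}\nmid q\). By (EB), there are feasible points \(x'(s)=x(s)+o(s^{2q})\).

Suppose that these violate \(\eta y_*\le\tau\) along a sequence \(s\downarrow0\). Then they are in Case 2 along this sequence, so the \(t\)-component of \(h\) is positive. By Lemma 4.2(ii), their \((t,y)\)-components lie in \(\mathcal H\). This contradicts Lemma 4.2(i). Hence the arc is admissible for \((\mathrm P_+)\). \(\square\)

**Remark 4.1** Problem \((\mathrm P_-)\) has \(\gamma<0\), while \(\gamma_q>0\) for all \(q<2^{r^2}\) by Theorem 3.1(ii) applied to \((\mathrm P_+)\). This completes the proof of (1.2). Theorem 4.1 shows that the order \(2^{\Theta(m^2)}\) is already needed for unconstrained minimization of one eigenvalue of an affine matrix function. We have not determined the best constant in the exponent.

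## 5 Applications

We now find the multiplicities for which the parabolic derivatives of [8, 9] always give a no-gap condition.

**Theorem 5.1** *(i) Under (EB), \(\gamma=\gamma_1\) whenever \(m\le1\). There is a program with a semidefinite complementarity constraint that satisfies (EB), has \(m=2\), and has \(\gamma<0<\gamma_1\).*

*(ii) For unconstrained minimization of \(\lambda_i(Z(x))\) with \(Z\) of class \(C^2\), \(\gamma=\gamma_1\) whenever \(m\le3\). There is an example with \(m=4\) and \(\gamma<0<\gamma_1\).*

**Proof.** (i) The first claim follows from Theorem 3.1. For the second, minimize \(\tau-X_{11}^2/2\) over \(\tau\) and complementary pairs \(X,Y\in\mathcal S^2\), subject to
\[
|X_{22}-X_{11}^2|\le\tau,\qquad|Y_{22}+X_{11}^2|\le\tau,\qquad-Y_{11}\le X_{11}+\tau .
\]
The error bound at \(0\) follows as in Theorem 4.2.

Take an admissible \(1\)-arc of value less than \(+\infty\), and make it feasible by a change of size \(o(s^2)\). Then \(\tau,X_{22},Y_{22}=O(s^2)\). Semidefiniteness gives \(X_{12},Y_{12}=O(s^{3/2})\). These entries are polynomials up to \(o(s^2)\), so they are \(O(s^2)\).

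Now \(X_{11}Y_{11}=O(s^4)\), and the last constraint forces \(Y_{11}=o(s)\). Hence \(X_{11}=s+o(s)\). The equation \(XY=0\) gives first \(Y_{12}=O(s^3)\) and then \(X_{22}Y_{22}=O(s^5)\). Thus \(\min\{|X_{22}|,|Y_{22}|\}=o(s^2)\) and \(\tau\ge s^2+o(s^2)\). It follows that \(\gamma_1\ge1/2\).

On the other hand, the points
\[
X=s^2\begin{bmatrix}1&s\\s&s^2\end{bmatrix},\qquad Y=-s^4\begin{bmatrix}s^2&-s\\-s&1\end{bmatrix},\qquad\tau=0
\]
are feasible for small \(s>0\) and have objective value \(-s^4/2\).

(ii) Since \(\gamma\le\gamma_1\), we must show that \(\gamma\ge\gamma_1\). With \(l\) as in (2.1), the value of the arc \(\bar x+sh+s^2w\) is
\[
\vartheta(h,w)=\lim_{t\downarrow0}\lambda_l\big(Bh/t+Bw+V(h)\big).
\]
We may assume that \(\gamma<+\infty\). We may also assume that \(\lambda_l(Bd)\ge0\) for all \(d\), because otherwise \(\gamma_1=-\infty\). There are unit vectors \(h_\nu\to h\) and numbers \(t_\nu\downarrow0\) with
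\[
\gamma=\lim_\nu\lambda_l(Bh_\nu/t_\nu+Q),\qquad Q=V(h).\tag{5.1}
\]
In particular, \(\lambda_l(Bh)=0\). Let \(E\) be an orthonormal basis of \(\ker Bh\), and put \(w_\nu=(h_\nu-h)/t_\nu\). By (2.1),
\[
\vartheta(h,w)=\lambda_{l'}\big(E^T(Bw+Q)E\big),
\]
where \(l-l'\) is the number of positive eigenvalues of \(Bh\).

If \(Bh=0\), the terms in (5.1) equal \(\vartheta(h,w_\nu)\ge\gamma_1\). This covers \(l=m\), since \(\lambda_m(\pm Bh)\ge0\) forces \(Bh=0\). If \(l=1\), compression to \(\ker Bh\) shows that the terms in (5.1) are at least \(\vartheta(h,w_\nu)\).

The remaining case is \(m=3\), \(l=2\) and \(Bh\neq0\). Here \(\lambda_2\) is odd, so \(\lambda_2(Bd)=0\) for all \(d\). Pass to a subsequence on which \(Bh_\nu\) has constant rank. If this is the rank of \(Bh\), the kernels converge and the nonzero eigenvalues stay away from zero. Then \(\gamma=\vartheta(h,0)\).

Otherwise, \(Bh\) has rank one, and \(Bh_\nu\) has one positive, one zero and one negative eigenvalue. Let \(a_\nu\) be the positive eigenvalue, and let \(e_\nu\) and \(k_\nu\) be unit eigenvectors for \(a_\nu\) and \(0\). By the Courant–Fischer theorem, the terms in (5.1) are at least
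\[
\lambda_{\min}\big(\mathrm{diag}(a_\nu/t_\nu,0)+[e_\nu\ k_\nu]^TQ[e_\nu\ k_\nu]\big).
\]
If \(Bh\preceq0\), the span of \(e_\nu\) and \(k_\nu\) tends to \(\ker Bh\). The lower limit is then at least \(\lambda_{\min}(E^TQE)=\vartheta(h,0)\). If \(Bh\succeq0\), then \(a_\nu/t_\nu\to\infty\), and the expression equals
\[
k_\nu^TQk_\nu+o(1)=\vartheta(h_\nu,0)+o(1).
\]
In every case, \(\gamma\ge\gamma_1\).

For \(m=4\), take (1.1). If \(h_2\ne0\), the linear part of each block has a positive eigenvalue, so the value is \(+\infty\). If \(h=(\pm1,0)\), then \(y=O(s^2)\). The two middle eigenvalues are \(s^2+O(s^3)\) and \(-3s^2+O(s^3)\), so \(\gamma_1=1\). Along \((s^2,\sqrt2s^3)\), both middle eigenvalues are \(-s^4+o(s^4)\). Hence \(\gamma\le-1\). \(\square\)

## References

[1] S. Basu and M.-F. Roy, Quantitative curve selection lemma, *Math. Z.* 300 (2022), 2349–2361.

[2] J. F. Bonnans, R. Cominetti and A. Shapiro, Second order optimality conditions based on parabolic second order tangent sets, *SIAM J. Optim.* 9 (1999), 466–492.

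[3] J.-S. Chen, J. J. Ye, J. Zhang and J. Zhou, Exact formula for the second-order tangent set of the second-order cone complementarity set, arXiv:1906.09976.

[4] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[5] Y. Liu and S. Pan, Second-order optimality conditions for SDCMPCC and application to rank optimization problems, arXiv:1911.10551.

[6] V. Strassen, Relative bilinear complexity and matrix multiplication, *J. Reine Angew. Math.* 375/376 (1987), 406–443.

[7] J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* 10 (2000), 1228–1248.

[8] M. Torki, Second-order directional derivatives of all eigenvalues of a symmetric matrix, *Nonlinear Anal.* 46 (2001), 1133–1150.

[9] L. Zhang, N. Zhang and X. Xiao, The second order directional derivative of symmetric matrix-valued functions, preprint, 2011.
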